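# Optimal Consensus per Message in Decentralized Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD averages models with a mixing matrix, and much effort has gone into finding matrices that are cheap to apply and have a large spectral gap. We determine the optimal trade-off between these two goals. Suppose each of $L$ learners sends $b$ models per mixing step, and the step multiplies the mean-square disagreement by $\rho$. Over all randomized linear protocols that realize a mixing matrix, the optimal $\rho$ is $1-b+o(1)$ for $b<1$, is $\Theta(\log L/L)$ at $b=1$, and is
$$
\frac{1}{L}\left(\frac{2}{b^{2}}\ln\frac{1}{b-1}-\frac{2-b}{b}+o(1)\right)\qquad\text{for }1<b<2 .
$$
Half the traffic of allreduce therefore suffices for a spectral gap tending to one. If only $K\ge4$ communication rounds are allowed, the threshold moves from $b=1$ to exactly $b=1+1/(K-3)$. For every $b>1$, the resulting training algorithm has a linear-speedup guarantee after the same order of iterations as synchronous SGD.

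**Index Terms:** distributed training, decentralized SGD, randomized mixing, allreduce, communication lower bounds.

## 1. Introduction

Data-parallel training spends much of its time averaging. Synchronous Parallel SGD (S-PSGD) averages exactly by allreduce, which costs about two model transfers per learner [3]. Decentralized Parallel SGD (D-PSGD) [2] averages approximately with a mixing matrix. Zhang et al. [1] compared three designs that each cost two transfers: a fixed ring, a ring reshuffled in every iteration (RAND-PSGD), and an allreduce overlapped with the gradient computation (D1D-PSGD). One mixing step multiplies the mean-square disagreement by $1-\Theta(L^{-2})$, by about $1/3$, and by $0$, respectively.

Their comparison raises the question of how much consensus a given amount of traffic can buy. Allreduce settles the question at two transfers, so the open range is below two. For any fixed cost in that range, the mixing schemes we know of leave a constant fraction of the disagreement, however many learners there are.

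We show that this fraction can be made to vanish with one transfer and with no less. Between one and two transfers we find the optimal contraction, including its leading constant. The protocols combine the random relabeling of [1] with messages that do two jobs: each carries its sender's model toward the average and delivers an estimate of that average to its receiver.

Section 2 defines the model. Section 3 explains why sparse mixing matrices fall short, states the main theorem and proves its lower bounds. Section 4 gives matching protocols. Section 5 treats convergence and latency, Section 6 reviews earlier work, and Section 7 summarizes. All results are theoretical.

## 2. Problem Formulation

A mixing matrix acts on each model coordinate separately. We therefore describe one coordinate, for which learner $v$ holds a number $x_v$. Write $\bar x$ for the mean and $\mathbf J=\mathbf 1\mathbf 1^{\mathsf T}/L$.

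A *schedule* is a finite sequence of rounds in which learners send messages to one another. A message is one real number: a fixed linear combination of the sender's input and the messages it received in earlier rounds. At the end, each learner outputs a fixed linear combination of its input and all the messages it received. The output is thus $y=\mathbf Tx$ for some matrix $\mathbf T$. We require
$$
\mathbf T\mathbf 1=\mathbf 1,\qquad \mathbf 1^{\mathsf T}\mathbf T=\mathbf 1^{\mathsf T}. \tag{1}
$$
The first condition preserves consensus. The second preserves the mean, so that no learner's gradient is lost. Negative entries are allowed. We write $M$ for the number of messages and $F=\|\mathbf T\|_F^2$.

A *protocol* draws a schedule from a shared random seed, independently of the data. Its *cost* is $\mathbf E M/L$. Its *contraction* is the smallest $\rho$ such that
$$
\mathbf E\|\mathbf Tx-\bar x\mathbf 1\|^2\le\rho\,\|x-\bar x\mathbf 1\|^2\quad\text{for all }x .
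$$
When $\rho\le1$, the number $1-\rho$ is the spectral gap of the matrix $\mathbf E[\mathbf T^{\mathsf T}\mathbf T]$ studied in [1]. Let $\rho^*(b,L)$ be the infimum of $\rho$ over protocols of cost at most $b$. Let $\rho_K^*(b,L)$ be the same infimum for protocols with at most $K$ rounds.

The contraction is the top eigenvalue of $\mathbf E[(\mathbf T-\mathbf J)^{\mathsf T}(\mathbf T-\mathbf J)]$. This matrix annihilates $\mathbf 1$ and has trace $\mathbf EF-1$, so
$$
\rho\ \ge\ \frac{\mathbf EF-1}{L-1}. \tag{2}
$$
If the learners are relabeled uniformly at random, as in [1], the matrix becomes a multiple of $\mathbf I-\mathbf J$ and (2) is an equality. All our protocols are relabeled in this way, so it suffices to design schedules with small $F$.

The cost can be spread evenly over the learners. Cut the model into $L$ equal chunks, and shift the random labels cyclically by $c$ on chunk $c$. Every learner then plays every role once, so in each round all learners send and receive the same amount. On a single full-duplex switch, a schedule of cost $b$ takes $b$ model-transfer times, plus the latency of its rounds.

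## 3. Optimal Mixing

### 3.1. Why sparse matrices are slow

We repeatedly use the fact that a vector with sum $1$ and at most $k$ nonzero entries has squared norm at least $1/k$.

**Proposition 1.** *Consider a protocol of cost at most $b$.*

*(a) If it uses one round, then $\mathbf EF\ge L/(1+b)$.*

*(b) If it applies a sequence of nonnegative doubly stochastic matrices, paying one message per nonzero off-diagonal entry, then $\mathbf EF\ge 2^{-b}L$.*

*Proof.* (a) A learner that receives $d$ messages has a row of squared norm at least $1/(1+d)$. Apply Jensen's inequality.

(b) View the factors of $\mathbf T$ as the transition matrices of a Markov chain with a uniform start. The chain stays uniform. A step from a row with $d$ nonzero off-diagonal entries has entropy at most $\log_2(1+d)\le d$ bits. Hence the rows of $\mathbf T$ have average entropy at most $M/L$. A probability vector of entropy $H$ has squared norm at least $2^{-H}$, and Jensen's inequality completes the proof. ∎

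At $b=2$, part (a) and (2) give $\rho\ge\frac13-\frac{2}{3(L-1)}$, which is the value computed in [1]. RAND-PSGD is therefore exactly optimal among one-round protocols. Part (b) shows that composing sparse matrices also leaves a constant fraction of the disagreement.

### 3.2. The optimal trade-off

Define
$$
\Psi(b)=\frac{2}{b^2}\ln\frac1{b-1}-\frac{2-b}{b},\qquad 1<b<2 .
$$

**Theorem 1.** *For fixed $b>0$ and $L\to\infty$,*
$$
\rho^*(b,L)=
\begin{cases}
1-b+O(\log L/L), & b<1,\\[2pt]
\Theta(\log L/L), & b=1,\\[2pt]
(\Psi(b)+o(1))/L, & 1<b<2,\\[2pt]
0, & b\ge2 .
\end{cases}
$$

For example, $\Psi(1.1)\approx2.99$, $\Psi(1.25)\approx1.17$ and $\Psi(1.5)\approx0.283$. The last case of the theorem is allreduce. We prove the lower bounds now and the upper bounds in Section 4.3.

### 3.3. Lower bounds

The first step shows that a schedule with few messages leaves a large triangle of zeros in $\mathbf T$. Call a matrix *$R$-banded* if its $(j,i)$ entry vanishes whenever $i>j+R-1$.

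**Lemma 1.** *For any schedule, let $R=\min\{L,\ M-L+1+\lfloor\sqrt{LF}\rfloor\}$. Then $R\ge1$, and $\mathbf T$ becomes $R$-banded after its rows and columns are permuted separately.*

*Proof.* List the messages in an order consistent with the rounds. Order the learners as $v_1,\dots,v_L$. Those that receive nothing come first, and the others follow in the order of their last received message.

Suppose $v_j$ receives a message. Form the undirected multigraph on all learners whose edges are the messages up to and including the last one received by $v_j$. Each of $v_{j+1},\dots,v_L$ receives a later message, so this graph has at most $M-L+j$ edges.

Let $C_1,\dots,C_c$ be its components that meet $\{v_1,\dots,v_j\}$. The row of each $v_i$ with $i\le j$ is supported in the component of $v_i$. Taking one such row from each component gives
$$
F\ge\sum_{a=1}^c\frac1{|C_a|}\ge\frac{c^2}{L}.
$$
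Component $C_a$ has at least $|C_a|-1$ edges. So the number of columns used by the first $j$ rows is at most
$$
\sum_a|C_a|\le M-L+j+\lfloor\sqrt{LF}\rfloor. \tag{3}
$$

If $M>0$, taking $j=L$ in (3) shows that $R\ge1$. If $M=0$, then $\mathbf T=\mathbf I$ and $R=1$. Finally, if $v_j$ receives nothing, the first $j$ rows are unit vectors and use $j$ columns.

In every case the first $j$ rows use at most $j+R-1$ columns. Ordering the columns by first use proves the claim. ∎

The second step computes exactly what this triangle costs.

**Lemma 2.** *Let $1\le R\le N$ and $Q=N+R$. Among real $R$-banded $N\times N$ matrices with unit row and column sums, the least squared Frobenius norm is*
$$
\Phi(N,R)=\frac{2R}{Q}+\frac{2N^2}{Q(Q-1)}\sum_{w=R}^{N-1}\frac1w . \tag{4}
$$
*It is attained by a matrix whose first $R$ columns are equal and whose last $R$ rows are equal.*

*Proof.* Label each row and each column by its number of permitted entries. Among the rows, each label $R,\dots,N-1$ occurs once and the label $N$ occurs $R$ times. The same holds for the columns. An entry with labels $w,w'$ is permitted exactly when $w+w'\ge Q$.

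Define $a_R,\dots,a_N$ by
$$
a_R+a_N=\frac1R,\qquad a_w-a_{w+1}=\frac{N}{w(w+1)(Q-1-w)}. \tag{5}
$$
These numbers satisfy
$$
a_w+a_{Q-w}=\frac{N}{w(Q-w)} . \tag{6}
$$
Indeed, (6) holds at $w=R$. When $w$ increases by one, both sides decrease by
$$
\frac{N(Q-1-2w)}{w(w+1)(Q-w)(Q-1-w)}.
$$

Let $\mathbf A$ have entry $a_w+a_{w'}$ in each permitted position and zero elsewhere. Its first $R$ columns are equal, as are its last $R$ rows. A row with label $w$ has sum
$$
r_w=wa_w+\sum_{w'=Q-w}^{N-1}a_{w'}+Ra_N .
$$
By (5), $r_R=1$. By (5) and (6),
$$
r_{w+1}-r_w=-w(a_w-a_{w+1})+(a_{w+1}+a_{Q-w-1})=0 .
$$
All row sums are therefore $1$, and by symmetry so are all column sums.

Let $s$ be the sum of $a_w$ over the $N$ rows. Every feasible matrix $\mathbf A'$ satisfies $\langle\mathbf A',\mathbf A\rangle=2s$. In particular $\|\mathbf A\|_F^2=2s$, and Cauchy–Schwarz shows that $\mathbf A$ is a minimizer. Since $r_N=Na_N+s=1$, the minimum is $2-2Na_N$.

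To find $a_N$, put $H=\sum_{w=R}^{N-1}1/w$ and use
$$
\frac1{w(w+1)(Q-1-w)}=\frac1{Q-1}\Big(\frac1w+\frac1{Q-1-w}\Big)-\frac1Q\Big(\frac1{w+1}+\frac1{Q-1-w}\Big).
$$
Summing the differences in (5) gives
$$
a_R-a_N=\frac{2NH}{Q(Q-1)}+\frac{N-R}{RQ}.
$$
Hence $a_N=\frac1Q-\frac{NH}{Q(Q-1)}$, which yields (4). ∎

*Proof of the lower bounds in Theorem 1.* At least $L-M$ learners receive nothing. Each contributes $1-1/L$ to $\|\mathbf T-\mathbf J\|_F^2=F-1$. By (2), $\rho\ge1-b$, which covers $b<1$.

For $b\ge1$, define
$$
\varphi(t)=\frac{2t}{1+t}+\frac{2\ln(1/t)}{(1+t)^2}\quad(0<t\le1),\qquad\varphi(t)=1\quad(t>1).
$$
Then $\varphi(b-1)=1+\Psi(b)$ for $1<b<2$. On $(0,1)$,
$$
\varphi'(t)=-\frac{2(1-t)}{t(1+t)^2}-\frac{4\ln(1/t)}{(1+t)^3}.
$$
Both terms increase to $0$ at $t=1$, so $\varphi$ is convex and nonincreasing on $(0,\infty)$.

Since $H\ge\ln(N/R)$, we have $\Phi(N,R)\ge\varphi(R/N)$. By Lemmas 1 and 2, every schedule satisfies
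$$
F\ge\varphi\Big(\frac{M-L+1+\sqrt{LF}}{L}\Big).
$$
Write $\bar F=\mathbf EF$. Jensen's inequality, applied to $\varphi$ and to the square root, gives
$$
\bar F\ge\varphi\Big(b-1+\frac1L+\sqrt{\bar F/L}\Big). \tag{7}
$$

Either $\bar F>\ln L$, or for large $L$ the argument in (7) is at most $b-1+2\sqrt{\ln L/L}$. For $1<b<2$, both alternatives give $\bar F\ge1+\Psi(b)-o(1)$. For $b=1$, both give $\bar F\ge(1-o(1))\ln L$. Now apply (2). ∎

Lemma 1 also shows that randomization cannot be dropped.

**Corollary 1.** *For fixed $b<2$, the contraction of deterministic protocols of cost at most $b$ stays bounded away from zero as $L\to\infty$.*

*Proof.* We may assume $b\ge1$. If $\rho\to0$ along a sequence, then $F=o(L)$ by (2), so $R\le(b-1)L+o(L)$ in Lemma 1. An $R$-banded matrix has a $k\times k$ block of zeros with $k=\lfloor(L-R+1)/2\rfloor$. Thus $\sqrt\rho=\|\mathbf T-\mathbf J\|_2\ge k/L\ge1-b/2-o(1)$, a contradiction. ∎

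## 4. Design and Implementation

### 4.1. The truncated ring

A small change to ring allreduce already gives the optimal order $1/L$ for every $b>1$. Fix $1\le R\le L$ and pass a token along the randomly ordered ring. Learner $1$ sets $z_1=x_1$, and learner $j$ computes
$$
z_j=z_{j-1}+\frac{x_j-z_{j-1}}{\min(j,R)} .
$$
Each learner $j\ge R$ outputs $z_j$. The final token $z_L$ continues to learners $1,\dots,R-1$, which output it. The schedule uses $L+R-2$ messages, and $R=L$ gives ring allreduce.

Every output is a convex combination of the inputs. We have $\sum_{j\le R}x_j=Rz_R$, and $x_j=z_{j-1}+R(z_j-z_{j-1})$ for $j>R$. Summing gives
$$
\sum_jx_j=\sum_{j=R}^{L-1}z_j+Rz_L,
$$
which is the sum of the outputs. So $\mathbf T$ is nonnegative and doubly stochastic.

Let $\nu_j$ be the squared norm of the coefficient vector of $z_j$. Then $\nu_R=1/R$, and $\nu_j=(1-1/R)^2\nu_{j-1}+R^{-2}$ for $j>R$. Solving this recursion and summing over the rows gives
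$$
F=\frac{L}{2R-1}+\frac{(R-1)\big(R+(R-1)(1-1/R)^{2(L-R)}\big)}{(2R-1)^2}. \tag{8}
$$
As $L\to\infty$, the value of $L\rho$ tends to $4.25$, $1.25$ and $0.284$ at $b=1.1$, $1.25$ and $1.5$. The last two are within 7% and 0.4% of $\Psi(b)$. Table 1 evaluates the designs at the largest system size used in [1].

| Scheme | Cost $b$ | Contraction $\rho$ | Rounds |
|---|---|---|---|
| Fixed ring | 2 | 0.998 | 1 |
| Randomized ring [1] | 2 | 0.328 | 1 |
| Random pairs | 1 | 0.496 | 1 |
| Truncated ring, $R=9$, seven learners idle per chunk | 1 | 0.105 | 128 |
| Truncated ring, $R=16$ | 1.11 | 0.027 | 142 |
| Truncated ring, $R=32$ | 1.23 | 0.010 | 158 |
| Ring allreduce | 1.98 | 0 | 254 |

**Table 1.** Mixing designs for $L=128$, computed from the formulas. An idle learner keeps its input.

### 4.2. A hub with chains

To reach the optimum we need more control over the token. Divide the learners into a *reservoir* $G_0$ of size $R$, one member of which is the *hub*, and groups $G_1,\dots,G_P$ of sizes $n_1,\dots,n_P$. Cut each group into chains, and let $C$ be the total number of chains.

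For $p\ge1$, let $m_p$ be the mean input of $G_p$. Let $m_0$ be the mean input of a fixed nonempty subset of $G_0$. Choose *targets*
$$
z_p=\sum_{q<p}c_{pq}m_q,\qquad\sum_{q<p}c_{pq}=1 .
$$
The *ideal matrix* gives $z_p$ to each member of $G_p$. It divides the remainder $\sum_vx_v-\sum_pn_pz_p$ equally over the reservoir.

**Lemma 3.** *The ideal matrix is a limit of matrices of schedules that satisfy (1) and use $L+R-2+C$ messages. If the chains have length at most $\ell$, these schedules use at most $P(\ell+1)+2$ rounds.*

*Proof.* Fix a parameter $\mu\ge1$. The reservoir sends its inputs to the hub, which sets $\hat m_0=m_0$. The groups are then served in order.

For group $p$, the hub sends $\hat z_p=\sum_{q<p}c_{pq}\hat m_q$ to the head of each chain. A learner $v$ outputs the token $y_v$ that it receives and forwards
$$
y_v+(x_v-y_v)/\mu . \tag{9}
$$
The last learner of each chain forwards to the hub.

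By telescoping (9), $\mu$ times the change in a token equals the sum of $x_v-y_v$ over its chain. The hub therefore knows $D_p=\sum_{v\in G_p}(x_v-y_v)$ exactly, and it sets $\hat m_p=\hat z_p+D_p/n_p$. At the end, the hub distributes
$$
\frac1R\Big(\sum_{v\in G_0}x_v+\sum_pD_p\Big)
$$
as the output of the reservoir.

The sum is preserved by construction. If all inputs are equal, every token equals that value and every $D_p$ is zero. So (1) holds for each $\mu$.

The reservoir uses $2(R-1)$ messages and the chains use $L-R+C$. Each group takes at most $\ell+1$ rounds. As $\mu\to\infty$, induction on $p$ gives $\hat z_p\to z_p$, then $y_v\to z_p$ on $G_p$, and then $\hat m_p\to m_p$. ∎

### 4.3. Upper bounds in Theorem 1

By Lemma 3 and equality in (2), it suffices to bound $F$ for suitable ideal matrices.

**The case $1<b<2$.** Fix positive integers $r,N,\ell$ with $r/N+1/\ell<b-1$. Let $\mathbf A$ be the $r$-banded $N\times N$ minimizer from Lemma 2. Form $N$ blocks of $g=\lfloor L/N\rfloor$ learners, and suppose first that none are left over.

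The first $r$ blocks form the reservoir, with mean $m_0$, and block $r+p$ is $G_p$. Let $z_p$ be row $p$ of $\mathbf A$ applied to the vector of block means. This is a valid target, because that row uses only blocks $1,\dots,p+r-1$ and its first $r$ entries are equal.

The columns of $\mathbf A$ sum to one and its last $r$ rows are equal. Hence the reservoir outputs the last row of $\mathbf A$ applied to the block means. Up to a permutation of rows, the ideal matrix is $\mathbf A\otimes(\mathbf 1_g\mathbf 1_g^{\mathsf T}/g)$, so $F=\Phi(N,r)$.

If $t<N$ learners are left over, add them to the reservoir and keep the targets unchanged. The squared norm of the remainder's coefficient vector grows by $t$, so $F$ grows by at most $t/(rg)=o(1)$.

Cut each group into chains of length $\ell$ and at most one shorter chain. The cost is at most $1+r/N+1/\ell+o(1)$, which is below $b$ for large $L$. Therefore
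$$
\limsup_{L\to\infty}L\rho^*(b,L)\le\Phi(N,r)-1 .
$$
Let $N,\ell\to\infty$ with $r/N\to b-1$. By (4), the right side tends to $\Psi(b)$. The number of rounds needed to come within any fixed distance of $\Psi(b)$ does not depend on $L$.

**The case $b\le1$.** Use $n=\lfloor bL\rfloor-\lceil3\log_2L\rceil$ learners and leave the rest idle. The reservoir is the hub alone, and each group is a single chain.

Let $h\ge1$ be the largest integer with $3\cdot2^h-3\le n$. Start with the sequence
$$
1,2,4,\dots,2^h,\dots,4,2,1,
$$
whose terms other than the last sum to $3\cdot2^h-3$. The shortfall from $n$ is below $3\cdot2^h$, so it is a sum of at most $h+2$ powers of two, none above $2^h$. Insert these as repeated terms in the rising part.

Call the resulting sequence $n_0,\dots,n_{P+1}$. Then $n_0+\dots+n_P=n$ and $P\le3h+1$. Take $n_1,\dots,n_P$ as the group sizes. The number of messages is $n-1+P\le n+3\log_2L\le bL$.

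Let $p^*$ be the last index with $n_{p^*}=2^h$, and put
$$
u=\frac1{2^h-1}\sum_{p=1}^{p^*}(n_p-n_{p-1})\,m_{p-1}.
$$
Each difference $n_p-n_{p-1}$ here is $0$ or $n_{p-1}$. So $u$ is the mean of $2^h-1$ inputs, all from groups with index below $p^*$. Define
$$
z_p=m_{p-1}\quad(1\le p\le p^*),\qquad z_p=2m_{p-1}-u\quad(p^*<p\le P+1).
$$
For $p>p^*$ we have $n_{p-1}=2n_p$, and these $n_p$ sum to $2^h-1$. Hence
$$
\sum_{p=1}^{P+1}n_pz_p=\sum_{p=0}^{P}n_pm_p .
$$
With targets $z_1,\dots,z_P$, the remainder left to the hub is therefore $z_{P+1}$.

An index $p\le p^*$ contributes $n_p/n_{p-1}\le2$ to $F$. For $p>p^*$, the means $m_{p-1}$ and $u$ use disjoint inputs, so the contribution is $2+n_p/(2^h-1)$. Adding the idle learners gives
$$
F\le(L-n)+2(P+1)+1=(1-b)L+O(\log L).
$$
This completes the proof of Theorem 1. ∎

## 5. Results for Training

### 5.1. Convergence results

Let $f=\frac1L\sum_lf_l$, where each $f_l$ has a $\beta$-Lipschitz gradient. Assume that $\frac1L\sum_l\|\nabla f_l-\nabla f\|^2\le\zeta^2$ everywhere. Given the past, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. All learners start at $w_0$, and $\Delta=f(w_0)-\inf f<\infty$.

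In each iteration, every learner takes one SGD step with learning rate $\alpha$. The learners then mix with fresh randomness. Let $\bar w_k$ be their mean model. The following is the usual analysis [2, 7, 17], with the dependence on small $\rho$ kept explicit.

**Proposition 2.** *If $\rho\le1/16$ and $\alpha\le1/\beta$, then*
$$
\frac1S\sum_{k=0}^{S-1}\mathbf E\|\nabla f(\bar w_k)\|^2\le\frac{2\Delta}{\alpha S}+\frac{\alpha\beta\sigma^2}{L}+2\rho\,\alpha^2\beta^2(\sigma^2+2\zeta^2). \tag{10}
$$

*Proof.* Let $e_k=\frac1L\sum_l\mathbf E\|w_k^{(l)}-\bar w_k\|^2$. The disagreement just before mixing is at most the mean squared distance to $\bar w_k-\alpha\nabla f(\bar w_k)$. Therefore
$$
e_{k+1}\le\rho\big(2(1+\alpha\beta)^2e_k+2\alpha^2\zeta^2+\alpha^2\sigma^2\big).
$$
The coefficient of $e_k$ is at most $1/2$, so $e_k\le2\rho\alpha^2(\sigma^2+2\zeta^2)$ for all $k$.

Mixing preserves the mean. Smoothness and $\alpha\beta\le1$ then give
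$$
\mathbf Ef(\bar w_{k+1})\le\mathbf Ef(\bar w_k)-\frac\alpha2\mathbf E\|\nabla f(\bar w_k)\|^2+\frac{\alpha\beta^2}{2}e_k+\frac{\alpha^2\beta\sigma^2}{2L}.
$$
Summing over $k$ proves (10). ∎

The first two terms of (10) are the standard S-PSGD bound. Hold $\Delta,\beta,\sigma,\zeta$ fixed and take $\alpha$ of order $\sqrt{L/S}$. Then (10) gives the linear-speedup rate $O(1/\sqrt{LS})$ once $S$ is of order $\max(L,\rho^2L^3)$.

For constant contraction, this threshold is $L^3$. Theorem 1 lowers it to $L\log^2L$ at $b=1$. At every $b>1$ it becomes $L$, the same order as for S-PSGD.

### 5.2. Runtime results

The truncated ring needs on the order of $L$ rounds. The next theorem gives the exact traffic needed for vanishing contraction when the number of rounds is fixed.

**Theorem 2.** *Fix $K\ge2$ and let $b_K=1+1/\max(1,K-3)$. As $L\to\infty$ with $b$ fixed, $\rho_K^*(b,L)$ stays bounded away from zero if $b<b_K$, tends to zero if $b=b_K$, and is $O(1/L)$ if $b>b_K$.*

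*Proof of the upper bounds.* If $K\le4$, then $b_K=2$, and sending every input to a hub and the mean back is exact in two rounds.

Let $K\ge5$ and $\ell=K-3$. Run the schedule of Lemma 3 with one group of $n=L-R$ learners, cut into $\lceil n/\ell\rceil$ chains of length at most $\ell$. Take the reservoir mean $m_0$ as the target, and set $\mu=\sqrt{L\ell}$. This uses at most $K$ rounds and at most $b_KL+R$ messages.

By (9), an output in a chain is a convex combination of $m_0$ and fewer than $\ell$ chain inputs, each with weight at most $1/\mu$. These rows contribute at most $n(1/R+\ell/\mu^2)\le n/R+1$ to $F$.

In the remainder, each chain input has a coefficient in $[0,1]$. The coefficient of $m_0$ is $R-\gamma$, where $\gamma\in[0,n]$ is the sum of those coefficients. The reservoir rows thus contribute at most $n/R+(1-\gamma/R)^2\le n/R+1+(n/R)^2$. In total,
$$
F\le(L/R)^2+1 .
$$
For $b>b_K$, take $R=\lfloor\min(b-b_K,\tfrac12)L\rfloor$, which gives $F=O(1)$. For $b=b_K$, take $R=\lceil L^{2/3}\rceil$, leave $R$ learners idle, and run the schedule on the rest. This uses at most $b_KL$ messages and gives $F=O(L^{2/3})$.

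*Proof of the lower bound.* Fix a schedule and an integer $D\ge2$. Call a learner *heavy* if it sends at least $D$ messages or receives at least $D$ messages, and *light* otherwise. At most $2M/D$ learners are heavy. Define two kinds of message recursively.

- A message is *fed* if a heavy learner sends it in round $2$ or later, or if its sender received a fed message in an earlier round.
- A message is *drained* if a heavy learner receives it in round $K-1$ or earlier, or if its receiver sends a drained message in a later round.

By induction on $t$, a round-$t$ message that is not fed depends on at most $D^{t-1}$ inputs. A light learner that receives no fed message therefore has at most $D^K$ nonzero entries in its row. There are at most $D^KF$ such learners.

By backward induction, a round-$t$ message that is not drained affects at most $D^{K-t}$ outputs. Since the columns also sum to one, at most $D^KF$ light learners send no drained message. The set $V$ of the remaining light learners satisfies
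$$
|V|\ge L-2M/D-2D^KF. \tag{11}
$$

For each $v\in V$, choose an earliest fed message that it receives, in round $t^-(v)\ge2$. Choose also a latest drained message that it sends, in round $t^+(v)\le K-1$. Link $u$ to $v$ when the chosen outgoing message of $u$ is the chosen incoming message of $v$. Such a message is both fed and drained, and both its endpoints are light. Hence
$$
t^-(u)<t^+(u)=t^-(v)<t^+(v).
$$

Each learner has at most one incoming and one outgoing link, so the links partition $V$ into paths. A path with $k\ge2$ learners involves $k+1$ distinct rounds between $2$ and $K-1$. Every path therefore has at most $\max(1,K-3)$ learners.

The number of distinct chosen messages is $2|V|$ minus the number of links. This equals $|V|$ plus the number of paths, so $M\ge b_K|V|$. Combining with (11) and taking expectations gives
$$
\frac{\mathbf EF}{L}\ge\frac{1-b/b_K-2b/D}{2D^K}.
$$
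If $b<b_K$, the right side is positive for a large fixed $D$, and (2) completes the proof. ∎

### 5.3. Discussion

Table 1 reports traffic and contraction, not measured running time. Like allreduce, our protocols make learners wait for one another. Running them inside smaller random groups limits this dependence, and $F$ is then the sum of its values over the groups.

Our model uses exact arithmetic, and Section 4.3 lets $\mu\to\infty$. Two of the protocols need no such limit. The truncated ring uses only convex combinations. In the protocol of Theorem 2, an error $\eta$ in one token changes the output vector by at most $|\eta|\sqrt{\ell+\mu^2/R}$ in norm, which is bounded independently of $L$ when $b>b_K$.

A protocol could also combine different model coordinates in one message. Our lower bounds for $b\ge1$ and the lower bound in Theorem 2 do not cover such codes, but the bound $\rho\ge1-b$ does. A learner that receives $r$ numbers for a $d$-dimensional model has at least $d-r$ orthogonal output directions that depend only on its own input. Preserving consensus forces it to keep its input in those directions, and testing on independent standard normal inputs gives the bound. Linear coding across coordinates can therefore lower the optimum in Theorem 1 by at most $O(\log L/L)$.

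## 6. Related Work

Mean-square analysis of random mixing goes back to randomized gossip [19]. We take uniform relabeling from a shared seed, and the trace computation behind (2), from Zhang et al. [1]. Later topologies include one-peer exponential graphs [4], EquiTopo [5], Base-$(k+1)$ graphs [6] and random regular graphs [7]. Proposition 1 applies to all of them. CECA [8] reaches exact consensus with logarithmically many transfers. Group allreduce [9] and path averaging [10] average exactly within groups, at about two messages per participant.

The classical bound of $2L-2$ one-way messages for complete gossip [11] is the zero-error end of our trade-off, and ring allreduce attains it with balanced load [3]. Lemma 1 extends the counting behind that bound to approximate averaging. Zhou and Sun [13] study exact allreduce with network coding. Su and El Gamal [14] study lossy averaging with communication measured in bits.

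The closest work in aim is by Munim and Ramamoorthy [12]. They use linear coding on a ring to save bandwidth by approximating the sum, and they prove that linear protocols need at least one transfer. The dimension argument in Section 5.3 is similar to theirs. Our results concern mixing matrices, which preserve the mean exactly and do not combine coordinates. To our knowledge, the curve $\Psi$, the rate at $b=1$ and the thresholds $b_K$ are new.

Our constructions use several familiar ideas. Messages that carry conserved mass appear in push-sum [15], cyclic pipelines appear in delayed SGD [16], and repaying an accumulated error later is the principle of error feedback [18].

## 7. Summary

We determined the best contraction that a mixing matrix can achieve at each communication cost. One model transfer per learner is the threshold at which the contraction vanishes. Between one and two transfers, the optimal contraction is asymptotic to $\Psi(b)/L$, and reaching it requires both randomization and several rounds. With $K\ge4$ rounds, the threshold is $1+1/(K-3)$ transfers. A shortened ring allreduce on a random ring attains the optimal order for every $1<b<2$.
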